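# A Completeness Theorem for Splitting Countably Branching Epistemic Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting evaluates a stratified epistemic specification one layer at a time, and so shows that its world view is unique. We prove a converse for finite programs with function symbols, under Gelfond's 1994 semantics. Consider a normal program whose default negation is locally stratified, but which may use any recursion through $K$ and $M$. It has exactly one world view over every nonempty countable collection of inputs if and only if it is equivalent to a finite locally stratified program. The translation is computable and is also correct over uncountable collections. More generally, suppose that each reduct of a program has at most countably many answer sets on each input, and that the program has a finite, nonzero number of world views over every such collection. Then a finite locally stratified program finds the subjective literals true in one of them. The first result fails if "exactly one" is weakened to "at most one", if a single disjunctive fact is admitted, or if the number of strata is bounded by a fixed recursive ordinal.

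## 1 Introduction

A logic program represents incomplete information by having several answer sets. The language of epistemic specifications (Gelfond 1994) adds operators $K$ and $M$, with which a rule can ask what holds in all or in some of them. The meaning of such a program is given by a fixpoint, called a world view, which in general has to be guessed and then checked. Fandinno, Faber and Gelfond (2022) survey the area.

Splitting avoids the guess. Watson (2000) adapted the splitting sets of Lifschitz and Turner (1994) to this language. He first computes the belief sets of the bottom of a program, and then a *multi-view* of the top over those sets. Iterating this step shows that safe stratified programs have a unique world view. Watson excluded function symbols, but expected splitting to extend to infinite world views. Later work asks which semantics admit splitting (Cabalar, Fandinno and Fariñas del Cerro 2021; Fandinno 2019; Costantini and Formisano 2023), and determines the complexity of function-free programs (Truszczyński 2011; Eiter et al. 2024).

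In this paper we ask whether splitting is complete. If a top determines a single multi-view whatever bottom lies beneath it, can it be replaced by a stratified top? Without function symbols a finite table will do. With function symbols the corresponding question for ordinary programs was answered by Blair, Marek and Schlipf (1995): locally stratified programs and programs with a unique stable model both define exactly the hyperarithmetic sets. The direct epistemic analogue of that theorem is false, as Section 6 shows.

Completeness returns when uniqueness is required over every bottom. For finite normal tops whose default negation is locally stratified, this requirement is equivalent to having a finite locally stratified form (Theorem 2). We derive this from a result which allows several multi-views, and allows any finite top whose reducts have at most countably many answer sets on each input (Theorem 1).

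The difficulty is that $K$ and $M$ inspect one belief set at a time. A Borel property of a list of inputs which does not depend on their order is expressible in infinitary logic (Lopez-Escobar 1965). The formula may, however, compare different inputs, and a stratified program cannot in general do so. We remove these comparisons by a Baire category argument. It borrows two ideas: amalgamating Gandy–Harrington conditions over a $\Sigma^1_1$ equivalence relation, as in Harrington, Marker and Shelah (1988), and exploiting the symmetry of a generic list, as in Friedman (1981). The new step is Lemma 6.

Section 2 reviews the language. Section 3 treats splitting and stratification and states the main theorems. Sections 4 and 5 prove them, and Section 6 examines their restrictions.

## 2 Epistemic Specifications

### 2.1 Syntax

We fix finitely many function symbols, including a constant $0$ and a symbol $f$ of positive arity. We write $s(t)$ for $f(t,0,\dots,0)$, and identify a number $n$ with the numeral $s^n(0)$.

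If $a$ is an atom, then $Ka$ and $Ma$ are *subjective atoms*. These and their negations $\neg Ka$, $\neg Ma$ are *subjective literals*. A rule has the form

$$a_1\ \mathit{or}\ \dots\ \mathit{or}\ a_n\leftarrow G_1,\dots,G_k,\ \mathit{not}\ b_1,\dots,\mathit{not}\ b_m,$$

where the $a_i$ and $b_i$ are atoms and each $G_i$ is an atom or a subjective literal. It is a *constraint* if $n=0$ and *normal* if $n=1$. A rule stands for all its ground instances, so a finite program usually has an infinite grounding. Classical negation is treated by new predicates and constraints; thus only consistent belief sets are counted.

A program comes with a set of *input predicates*, which occur in no head. An *input* is any set of ground atoms with these predicates. A *collection* is a nonempty set of inputs. Intuitively, the program is a top and the collection holds the belief sets of a bottom. "Countable" includes finite.

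### 2.2 Semantics

A *valuation* is a set of ground subjective atoms in the language of the program. The reduct $\Pi^v$ is obtained by deleting the ground rules that contain a subjective literal false under $v$, and erasing the remaining subjective literals. For a collection $C$, put

$$\Pi[v,C]=\bigcup_{x\in C}\mathrm{AS}(\Pi^v\cup x),$$

where AS gives the answer sets. If $W$ is a set of sets of atoms, then $\mathrm{val}(W)$ contains $Ka$ when $a$ belongs to every member of $W$, and $Ma$ when $a$ belongs to some member.

**Definition 1 (Multi-view).** A *multi-view of $\Pi$ over $C$* is a nonempty $W$ such that $W=\Pi[\mathrm{val}(W),C]$. A *world view* is a multi-view over $\{\emptyset\}$.

This is Watson's notion, except that we keep the input inside each belief set. A multi-view over $C$ is determined by its valuation.

**Example 1.** Let $\Pi_1$ have input predicates $a,b$ and the rules

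$$p(N)\leftarrow b(N),\qquad p(N)\leftarrow Ka(N),\,Mp(s(N)).$$

If $Ka(n)$ and $\neg Mb(n)$ hold for all large $n$, there are two multi-views, according to the eventual value of $Mp(n)$. Otherwise there is one.

**Example 2.** Form $\Pi_2$ by adding $\mathit{ends}(N)$ to the body of the second rule, together with

$$\mathit{ends}(N)\leftarrow\neg Ka(N),\qquad \mathit{ends}(N)\leftarrow \mathit{ends}(s(N)).$$

Each $Mp(n)$ is now settled by a finite backward induction, whose length depends on the collection. So $\Pi_2$ always has exactly one multi-view.

## 3 Splitting and Stratification

Call $\Pi$ *total* if $\Pi^v\cup x$ has an answer set for every valuation $v$ and input $x$. This is a strong form of Watson's safety. The following routine variant of his theorem needs no finiteness assumption.

**Proposition 1.** *Suppose that no head predicate of $\Pi_t$ occurs in $\Pi_b$ or is an input predicate. Regard all the predicates of $\Pi_b$ as further input predicates of $\Pi_t$. Assume that $\Pi_t$ is total or that $\Pi_b$ has no subjective literals. Then the multi-views of $\Pi_b\cup\Pi_t$ over $C$ are exactly the multi-views of $\Pi_t$ over multi-views of $\Pi_b$ over $C$.*

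*Proof.* The splitting set theorem of Lifschitz and Turner gives $(\Pi_b\cup\Pi_t)[v,C]=\Pi_t[v,\Pi_b[v,C]]$. Both inclusions follow once we know that $W=\Pi_t[v,D]$ implies $\Pi_b^{\mathrm{val}(W)}=\Pi_b^{\mathrm{val}(D)}$. This is trivial if $\Pi_b$ has no subjective literals. If $\Pi_t$ is total, it holds because restricting the members of $W$ to the input atoms of $\Pi_t$ gives exactly $D$. ∎

Every countable collection $\{x_0,x_1,\dots\}$ comes, up to auxiliary atoms, from a ground bottom without subjective literals: the bottom chooses one index $i$ and derives $x_i$. A condition on all countable collections is therefore a condition on the behaviour of $\Pi$ over such bottoms.

We next allow Watson's strata to be transfinite, following Przymusinski (1988).

**Definition 2 (Local stratification).** A program without constraints is *locally stratified* if ordinal levels can be assigned to the ground atoms so that, in each ground rule:

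- the head atoms have a common level $\beta$;
- the positive objective body atoms have level at most $\beta$;
- the atoms under *not*, $K$ or $M$ have level below $\beta$.

**Proposition 2.** *A locally stratified program has exactly one multi-view over each collection. Moreover:*

$(*)$ *whether $Ka$ or $Ma$ belongs to $\mathrm{val}(\Pi[v,C])$ depends only on $C$ and on the part of $v$ below the level of $a$.*

*Proof.* By the splitting sequence theorem of Lifschitz and Turner, the answer sets of $\Pi^v\cup x$ are built level by level. At each level one chooses a minimal model of a program with neither *not* nor constraints. Such a program has a model. Since heads are finite, the intersection of a chain of models is a model, so it has a minimal one. Hence every partial construction can be completed.

The construction up to level $\beta$ consults $v$ only below $\beta$, which gives $(*)$. The equation $v=\mathrm{val}(\Pi[v,C])$ is then a definition by transfinite recursion. ∎

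The program $\Pi_2$ is not locally stratified, because $p(n)$ would have to lie above $p(n+1)$ for every $n$. A converse to Proposition 2 must therefore allow rewriting. We need three definitions to state it.

**Definition 3 (Branching).** $\Pi$ is *countably branching* if $\Pi^v\cup x$ has at most countably many answer sets for all $v$ and $x$. It is *objectively stratified* if erasing all its subjective literals leaves a locally stratified normal program.

In the second case each $\Pi^v\cup x$ has exactly one answer set. Neither condition limits recursion through $K$ and $M$, or the number of belief sets that the bottom supplies.

**Definition 4 (Evaluator).** An *evaluator* for $\Pi$ is a finite locally stratified normal program $\Lambda$ with the same function symbols and input predicates. Its other predicates are new, and include $k_p$ and $m_p$ for each predicate $p$ of $\Pi$. For every collection $C$ there must be a multi-view $W$ of $\Pi$ over $C$ such that each belief set $S$ in the multi-view of $\Lambda$ over $C$ satisfies

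$$k_p(\vec t\,)\in S\iff Kp(\vec t\,)\in\mathrm{val}(W),\qquad m_p(\vec t\,)\in S\iff Mp(\vec t\,)\in\mathrm{val}(W).$$

An evaluator thus finds a correct reduct of $\Pi$ by splitting alone. The belief sets of $W$ are then ordinary answer sets of that reduct.

**Definition 5 (Borel choice).** A *Borel choice* for $\Pi$ is a Borel function which takes a sequence $(x_0,x_1,\dots)$ of inputs to the valuation of a multi-view over $\{x_0,x_1,\dots\}$, and whose value depends only on that set.

A Borel choice need not be effective, and it may compare the inputs in any way. See Kechris and Wolman (2024) for the general theory of such invariant choices.

**Theorem 1.** *Let $\Pi$ be a finite, countably branching program with at most countably many multi-views over each countable collection.*

1. *$\Pi$ has an evaluator if and only if it has a Borel choice.*
2. *If the number of multi-views over each countable collection is finite and nonzero, then $\Pi$ has an evaluator.*
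3. *There is an algorithm which, given only such a $\Pi$, outputs an evaluator whenever one exists.*

Say that $\Pi'$ is *equivalent* to $\Pi$ if it has the same function symbols and input predicates and, over every collection, deleting its auxiliary atoms maps its multi-views bijectively onto those of $\Pi$.

**Theorem 2.** *For a finite objectively stratified program $\Pi$, the following are equivalent:*

1. *$\Pi$ has exactly one multi-view over every countable collection.*
2. *$\Pi$ has exactly one multi-view over every collection.*
3. *Some finite locally stratified normal program is equivalent to $\Pi$.*

*When they hold, the program in (3) can be computed from $\Pi$.*

## 4 Circuits

It is convenient to work with circuits and to return to programs at the end. By Gödel numbering, inputs and valuations are elements of $2^\omega$. In this section and the next, a collection is any nonempty subset of $2^\omega$. A *list* is an element $c$ of $Y=(2^\omega)^\omega$, and $\mathrm{rng}\,c$ is the collection of its entries. We put $\langle k,n\rangle=2^k(2n+1)-1$ and call $(u)_k=\{n:\langle k,n\rangle\in u\}$ the $k$th *column* of $u$.

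We use the following standard facts about the lightface classes (Moschovakis 2009). Facts (F2)–(F5) hold uniformly: indices for the conclusions can be computed from indices for the hypotheses.

- **(F1)** Disjoint $\Sigma^1_1$ sets are separated by a $\Delta^1_1$ set.
- **(F2)** (Suslin–Kleene) Every $\Delta^1_1$ set has a recursive Borel code.
- **(F3)** (Kreisel) Every $\Pi^1_1$ relation $J(y,e)$, with $e\in\omega$, contains the $\Pi^1_1$ graph of a function with the same domain.
- **(F4)** (Boundedness) For each well-founded $\Sigma^1_1$ relation on $\omega$ there is a recursive well-order whose type exceeds all its ranks.
- **(F5)** The members of a countable $\Sigma^1_1(y)$ set of reals are $\Delta^1_1(y)$. The projection of a $\Delta^1_1$ relation with countable sections is $\Delta^1_1$.

**Definition 6 (Circuit).** A *circuit* consists of four r.e. relations $E_0,\dots,E_3$ on $\omega$ such that $E_1\cup E_2\cup E_3$ has no infinite path. Numbers are called *gates*. Given a collection $C$, a gate $g$ is *true at* $x\in C$ if, for some $h$, one of the following holds:

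- $E_0(g,h)$ and $h\in x$;
- $E_1(g,h)$ and $h$ is true at $x$;
- $E_2(g,h)$ and $h$ is false at $x$;
- $E_3(g,h)$ and $h$ is true at some member of $C$.

The circuit computes $F(C)=\{n:\text{gate }2n\text{ is true at some member of }C\}$. A map computed by a circuit is *layered*.

Truth is defined by induction on the rank of a gate, and conjunctions are available through negation. We write $F(c)$ for $F(\mathrm{rng}\,c)$.

The set WF of indices of circuits is $\Pi^1_1$. For $e\in\mathrm{WF}$, let $F_e$ be the map computed. The table of gate values at the entries of $c$ is the unique solution of a condition arithmetical in $e$ and $c$. Hence each layered map is $\Delta^1_1$ on lists. Also, "$e\in\mathrm{WF}$ and $Q(F_e(c),F_e(d),c)$" is $\Pi^1_1$ in $e,c,d$ whenever $Q$ is $\Delta^1_1$.

**Lemma 1.** *If $F$ is layered and $Q$ is $\Delta^1_1$, then $C\mapsto\{n:\exists x\in C\ Q(n,F(C),x)\}$ is layered.*

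*Proof.* By (F2) there is a circuit with $E_3$ empty whose gate $2n$ is true at $u\oplus x$ exactly when $Q(n,u,x)$. Add a disjoint copy of a circuit for $F$. Replace each edge reading bit $m$ of $u$ by an $E_3$-edge to the copy of gate $2m$, and let the other $E_0$-edges read $x$ directly. ∎

Since $Q$ may ignore $x$, the lemma also lets us retain $F(C)$ or apply a $\Delta^1_1$ function to it. The next lemma merges many circuits into one.

**Lemma 2.** *Let $P$ be $\Sigma^1_1$, and let $J(y,e)$ be a $\Pi^1_1$ relation which implies $e\in\mathrm{WF}$. Suppose that each $y\in P$ has an $e$ with $J(y,e)$. Then there is a layered $F$ such that each $y\in P$ has an $e$ with $J(y,e)$ and $(F(C))_e=F_e(C)$ for all $C$.*

*Proof.* Let $J^*\subseteq J$ be given by (F3). The set of values of $J^*$ on $P$ is

$$I=\{e:\exists y\in P\ \forall e'\ne e\ \neg J^*(y,e')\},$$

which is $\Sigma^1_1$. Apply (F4) to the disjoint union of the circuits indexed by $I$. We obtain a recursive well-order $\prec$ whose type exceeds the ranks of all their gates.

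For every index $e$, in WF or not, every $g$, and every point $\xi$ of $\prec$, introduce the following gates. The $E_i$ are the relations indexed by $e$, and $M$ denotes an $E_3$-edge.

$$\mathit{lo}'(e,g,\xi)=\bigvee_{\eta\prec\xi}\mathit{lo}(e,g,\eta),\qquad \mathit{hi}'(e,g,\xi)=\bigwedge_{\eta\prec\xi}\mathit{hi}(e,g,\eta),$$

$$\mathit{lo}(e,g,\xi)=\bigvee_{E_0(g,h)}[h\in x]\ \vee\bigvee_{E_1(g,h)}\mathit{lo}'(e,h,\xi)\ \vee\bigvee_{E_2(g,h)}\neg \mathit{hi}'(e,h,\xi)\ \vee\bigvee_{E_3(g,h)}M\,\mathit{lo}'(e,h,\xi).$$

Define $\mathit{hi}$ like $\mathit{lo}$, with $\mathit{lo}'$ and $\mathit{hi}'$ exchanged. Every path lowers $\xi$ within a bounded number of steps, so these gates form a circuit.

Let $e\in\mathrm{WF}$. Induction on $\xi$ shows that, at every point, $\mathit{lo}(e,g,\xi)$ implies $g$ and $g$ implies $\mathit{hi}(e,g,\xi)$. It also shows that all three agree once the position of $\xi$ is at least the rank of $g$. Take $\bigvee_\xi \mathit{lo}(e,2n,\xi)$ as output number $\langle e,n\rangle$. Column $e$ is then correct for every $e\in I$. ∎

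**Lemma 3.** *If $F$ is layered, every collection $C$ has a countable subcollection $C_0$ such that $F(C')=F(C)$ whenever $C_0\subseteq C'\subseteq C$.*

*Proof.* Put into $C_0$ one member of $C$ and, for each gate true somewhere in $C$, a point where it is true. By induction on rank, the gates have the same values on $C'$ whether they are computed in $C'$ or in $C$. ∎

Finally, circuits can be written as programs. Local stratification concerns all ground instances, including those whose bodies are false. We therefore make the dependency graph itself simulate a machine, a device from Cholak and Blair (1994) and Blair, Marek and Schlipf (1995).

**Lemma 4.** *From a circuit one can compute a finite locally stratified normal program, with the given function symbols and input predicates, that has the following property. Over any collection $C$ of inputs, the belief set extending $x\in C$ contains $\mathit{gate}(g)$ exactly when $g$ is true at $x$. If $E_3$ is empty, subjective literals can be omitted.*

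*Proof.* Every r.e. relation on ground terms has a finite Horn definition without new function symbols (Andréka and Németi 1978). Using such definitions, let $\mathit{num}$ hold of the numerals, and let $\mathit{in}(n)$ hold when the input contains atom number $n$.

For each $i\le3$, take a counter machine which, started on $g,h,0,\dots,0$, halts exactly when $E_i(g,h)$. Give each instruction $l$ a predicate $q^i_l(H,\vec R)$, where $\vec R$ holds the counters. Write

$$\mathit{gate}(G)\leftarrow \mathit{num}(G),\ \mathit{num}(H),\ q^i_{\mathrm{start}}(H,G,H,0,\dots,0),\qquad q^i_{\mathrm{halt}}(H,\vec R)\leftarrow L_i,$$

where $L_0,\dots,L_3$ are $\mathit{in}(H)$, $\mathit{gate}(H)$, $\mathit{not}\ \mathit{gate}(H)$ and $M\mathit{gate}(H)$. An increment becomes the rule

$$q^i_l(H,..,R,..)\leftarrow q^i_{l'}(H,..,s(R),..).$$

A test with decrement becomes the two rules

$$q^i_l(H,..,0,..)\leftarrow q^i_{l'}(H,..,0,..),\qquad q^i_l(H,..,s(R),..)\leftarrow q^i_{l''}(H,..,R,..).$$

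For a ground term $t$, let $\#t$ be the largest $k$ such that $t$ has the form $s^k(t')$. Let $\rho$ be the rank function of the circuit. Give $\mathit{gate}(t)$ level $\rho(\#t)$. For $i\ge1$, give $q^i_l(t,\vec r\,)$ level $\rho(\#t)+1$ if machine $i$ halts from instruction $l$ with counters $\#\vec r$. Give all other atoms level $0$.

Each ground instance of an instruction rule describes a machine step, so its two atoms have equal levels. If the machine atom in a start rule has positive level, then $E_i(\#G,\#H)$ holds, and so $\rho(\#H)+1\le\rho(\#G)$. The halting rules respect the levels by construction. The program is thus locally stratified.

For numerals $g,h$, a derivation of $q^i_{\mathrm{start}}(h,g,h,0,\dots,0)$ must follow the run of the machine. It exists exactly when $E_i(g,h)$ and $L_i$ hold. The claim follows by induction on $\rho(g)$. ∎

## 5 Eliminating the Guess

Checking a guessed valuation involves two kinds of requirement. No input may refute the guess, and each possibility that it asserts must be witnessed by some input. This is all that the main argument uses.

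**Definition 7 (Test).** A *test* is a pair of $\Delta^1_1$ relations $B(v,x)$ and $A(n,v,x)$. We say that $v\in2^\omega$ *solves* $C$ if

$$\forall x\in C\ B(v,x)\qquad\text{and}\qquad\forall n\ \exists x\in C\ A(n,v,x).$$

We say that $v$ solves a list if it solves its range. This relation between $v$ and the list is $\Delta^1_1$.

**Theorem 3.** *Suppose that a test has at most countably many solutions for each list. Suppose also that there is a Borel function $\sigma:Y\to2^\omega$ such that $\sigma(c)$ solves $c$ and depends only on $\mathrm{rng}\,c$. Then there is a layered $F$ such that $F(C)$ solves $C$ for every collection $C$.*

### 5.1 Indistinguishable lists

Write $c\equiv d$ if $F(c)=F(d)$ for every layered $F$. This equivalence relation is $\Sigma^1_1$, since its complement is $\exists e\,(e\in\mathrm{WF}\wedge F_e(c)\ne F_e(d))$. Applying Lemma 2 to the relation in parentheses gives:

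**(U)** If a $\Sigma^1_1$ set $P\subseteq Y^2$ contains no equivalent pair, then a single layered $F$ has $F(c)\neq F(d)$ for all $(c,d)\in P$.

Let $\Omega$ be the set of sequences $z=(z_0,z_1,\dots)$ of pairwise equivalent lists. A *condition of length $m\geq1$* is a nonempty $\Sigma^1_1$ set $p\subseteq Y^m$ of tuples of pairwise equivalent lists. Put

$$[p]=\{z\in\Omega:(z_0,\dots,z_{m-1})\in p\}.$$

This set is nonempty, since a tuple can be continued by repetition. As $\equiv$ is $\Sigma^1_1$, a condition can be lengthened without changing $[p]$. The sets $[p]$ therefore form a base for a topology on $\Omega$, which refines the usual one. All category notions on $\Omega$ refer to this topology.

In any topological space, the sets with the Baire property form a $\sigma$-algebra closed under the Suslin operation (Kechris 1995, 29.14). Hence analytic subsets of $Y^\omega$, restricted to $\Omega$, have the Baire property. A nonmeager set with this property is comeager in some $[p]$.

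**Lemma 5.** *$\Omega$ is a Baire space.*

*Proof.* Given a condition $p_0$ and dense open sets $O_n$, we choose conditions with $[p_{n+1}]\subseteq[p_n]\cap O_n$. When $p_r$ is chosen, write it as the projection of a $\Pi^0_1$ set, with witnesses in $\omega^\omega$.

At stage $n$, take a condition $q$ with $[q]\subseteq[p_n]\cap O_n$, and a point $z\in[q]$. For each $r\le n$, take a witness that $z\in[p_r]$, extending the digits fixed for $r$ so far. Fix the first $n+1$ digits of these witnesses and the first $n+1$ bits of $z$, identifying $Y^\omega$ with $2^\omega$. Lengthen $q$ to a length greater than $n$ which covers these bits. Let $p_{n+1}$ consist of those of its tuples that have the fixed bits and admit witnesses with the fixed digits. This is a condition, and it ensures that the next stage can be carried out.

The chosen points converge in the usual topology, and so do the witnesses for each $r$. Since $\Pi^0_1$ sets are closed, the limit point has an initial tuple in every $p_r$. It therefore belongs to $\Omega$, to $[p_0]$ and to every $O_n$. ∎

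The next lemma says that an entry of one list can be planted in an indistinguishable list.

**Lemma 6.** *Let $p$ be a condition of length $m$, let $i<m$, and let $j\in\omega$. There are $\vec c,\vec d\in p$ with $c_0\equiv d_0$ and $d_i(j)\in\mathrm{rng}\,c_0$.*

*Proof.* Suppose not. Then the $\Sigma^1_1$ set

$$\{(c_0,d_i):\vec c,\vec d\in p,\ d_i(j)\in\mathrm{rng}\,c_0\}$$

contains no equivalent pair. Take $F$ from (U). The $\Sigma^1_1$ sets

$$X_0=\{(F(c_0),c_0(k)):\vec c\in p,\ k\in\omega\},\qquad X_1=\{(F(d_i),d_i(j)):\vec d\in p\}$$

are then disjoint. By (F1), some $\Delta^1_1$ set $Q$ contains $X_1$ and misses $X_0$.

By Lemma 1, a circuit decides whether $\exists x\in C\ Q(F(C),x)$. For any $\vec c\in p$, this statement is true of $\mathrm{rng}\,c_i$ and false of $\mathrm{rng}\,c_0$. This contradicts $c_i\equiv c_0$. ∎

### 5.2 Proof of Theorem 3

For $z\in Y^\omega$, merge all the lists $z_i$ into the list $\langle i,j\rangle\mapsto z_i(j)$, and let $v^*(z)$ be the value of $\sigma$ on it. The function $v^*$ is Borel, and it is unchanged when the $z_i$ are permuted.

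Let $\pi_m$ exchange coordinates $i$ and $m+i$ for all $i<m$. It is a homeomorphism of $\Omega$, so Lemma 5 gives:

**(D)** Let $G$ be comeager in $[p]$, where $p$ has length $m$. Let $q$ be a condition whose members are concatenations of two members of $p$. Then some $z\in[q]$ has both $z\in G$ and $\pi_mz\in G$.

*Step 1. For comeager many $z\in\Omega$, $v^*(z)$ solves $z_0$.*

The requirement $B$ passes from the merged list to $z_0$. Each requirement $A(n,v^*(z),\cdot)$ has a witness $z_i(j)$. It is therefore enough to show that, for all $n,i,j$, the Borel set

$$G=\{z\in\Omega: A(n,v^*(z),z_i(j))\ \text{ and }\ \forall k\ \neg A(n,v^*(z),z_0(k))\}$$

is meager. Otherwise it is comeager in some $[p]$, where $p$ has length $m>i$. By Lemma 6,

$$q=\{\vec c\,\vec d:\ \vec c,\vec d\in p,\ c_0\equiv d_0,\ d_i(j)\in\mathrm{rng}\,c_0\}$$

is a condition. Take $z$ from (D). Since $\pi_mz\in G$ and $v^*(\pi_mz)=v^*(z)$, we have $A(n,v^*(z),z_{m+i}(j))$. But $z_{m+i}(j)$ is an entry of $z_0$, which contradicts $z\in G$.

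*Step 2. Every list $c$ is solved by $F_e(c)$ for some $e\in\mathrm{WF}$.*

The set $Z$ of lists for which this fails is $\Sigma^1_1$. Suppose that it is nonempty, and so is a condition.

By Step 1 and (F5), $v^*(z)$ is $\Delta^1_1(z_0)$ for comeager many $z\in[Z]$. For each such $z$ there is a $\Sigma^1_1$ set $R\subseteq Y\times2^\omega$ whose section $R_{z_0}$ is $\{v^*(z)\}$. There are only countably many $R$. So, for one of them, the set

$$G=\{z\in[Z]: v^*(z)\text{ solves }z_0\text{ and }R_{z_0}=\{v^*(z)\}\}$$

is nonmeager. It is a Boolean combination of analytic sets, and is therefore comeager in some $[p]\subseteq[Z]$. Let $m$ be the length of $p$, and put

$$P=\{(c_0,d_0):\vec c,\vec d\in p,\ \exists u\in R_{c_0}\ \exists w\in R_{d_0}\ u\ne w\}.$$

This $\Sigma^1_1$ set contains no equivalent pair. If it did, the concatenations $\vec c\,\vec d$ with $\vec c,\vec d\in p$, $c_0\equiv d_0$ and $(c_0,d_0)\in P$ would form a condition. For $z$ given by (D) we would have $R_{z_0}=\{v^*(z)\}=R_{z_m}$, contradicting $(z_0,z_m)\in P$.

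Take $F$ from (U). The two $\Sigma^1_1$ sets

$$X_\varepsilon=\{(n,F(c_0)):\vec c\in p,\ \exists u\in R_{c_0}\ u(n)=\varepsilon\}\qquad(\varepsilon=0,1)$$

are disjoint. Let $Q$ be a $\Delta^1_1$ set containing $X_1$ and missing $X_0$. The map $C\mapsto\{n:Q(n,F(C))\}$ is layered. For $z\in G\cap[p]$ it sends $z_0$ to $v^*(z)$, which solves $z_0$. This contradicts $z_0\in Z$.

*Step 3. One circuit suffices.*

Apply Lemma 2 with $P=Y$, and with $J(c,e)$ saying that $e\in\mathrm{WF}$ and $F_e(c)$ solves $c$. We obtain a layered $F'$ such that every countable $C$ is solved by some column of $F'(C)$. By Lemma 1 we may append to $F'(C)$ the answers, for all $e$ and $n$, to the queries

$$\exists x\in C\ \neg B((F'(C))_e,x),\qquad\exists x\in C\ A(n,(F'(C))_e,x).$$

These answers determine arithmetically which columns solve $C$. A second use of Lemma 1 gives a layered $F$ that returns the first such column, or $\emptyset$ if there is none. Then $F(C)$ solves every countable $C$.

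For arbitrary $C$, take $C_0$ from Lemma 3. For each $x\in C$, the value $F(C)=F(C_0\cup\{x\})$ solves $C_0\cup\{x\}$. It follows that $F(C)$ solves $C$. ∎

### 5.3 Proof of Theorem 1

We associate a test with each finite, countably branching $\Pi$. An element of $2^\omega$ is read as an input by ignoring the bits that do not number input atoms.

The relation $S\in\mathrm{AS}(\Pi^v\cup x)$ is arithmetical. Indeed, suppose that $S$ satisfies the Gelfond–Lifschitz reduct. It is a minimal model exactly when, for every $a\in S$, that reduct together with $\neg a$ and $\{\neg b:b\notin S\}$ is classically unsatisfiable. By compactness this is an arithmetical condition.

If $n$ numbers $Ma$, let $H(n,v,x)$ say that some answer set of $\Pi^v\cup x$ contains $a$. If $n$ numbers $Ka$, let it say that some answer set omits $a$. For other $n$ it is false. By (F5), $H$ is $\Delta^1_1$, and so is the existence of an answer set.

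Say that $v$ *demands* $n$ if $n$ numbers some $Ma\in v$ or some $Ka\notin v$. Define the test as follows:

- $B(v,x)$: $v$ is a valuation, and it demands every $n$ with $H(n,v,x)$.
- $A(0,v,x)$: $\Pi^v\cup x$ has an answer set.
- $A(n+1,v,x)$: if $v$ demands $n$, then $H(n,v,x)$.

Then $v$ solves $C$ exactly when $\Pi[v,C]$ is nonempty and has valuation $v$. The solutions are thus the valuations of the multi-views.

(1) Suppose that $\Pi$ has a Borel choice. Theorem 3 gives a circuit, and Lemma 4 turns it into a program. For each predicate $p$ of $\Pi$, add

$$m_p(\vec X)\leftarrow \mathit{code}_{Mp}(\vec X,G),\ M\mathit{gate}(G),\qquad k_p(\vec X)\leftarrow \mathit{code}_{Kp}(\vec X,G),\ M\mathit{gate}(G).$$

The *code* predicates have Horn definitions, and say that $G$ is twice the number of $Mp(\vec X)$ or $Kp(\vec X)$ respectively. Place the new heads above all other levels. The result is an evaluator.

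Conversely, an evaluator is itself finite and countably branching, and its own test has a unique solution for each list. The map from lists to these solutions has a Borel graph, so it is Borel. Reading off $k_p$ and $m_p$ gives a Borel choice for $\Pi$.

(2) Choose the lexicographically least solution. This function depends only on the range of the list, and its graph is $\Delta^1_1$ by (F5). It is therefore a Borel choice.

(3) Steps 1 and 2 above serve only to verify the hypothesis of Lemma 2. The construction itself is this:

1. Compute indices for the test of $\Pi$.
2. Use (F3) and (F4) to compute a recursive well-order, and build along it the circuit of Lemma 2, which lists the candidate valuations.
3. Use (F2) to add the gates that check the candidates and select the first correct one.
4. Apply Lemma 4 and add the rules for $k_p$ and $m_p$.

Each step is effective, and none uses the Borel choice. ∎

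### 5.4 Proof of Theorem 2

Proposition 2 gives (3)⇒(2), and (2)⇒(1) is trivial. Assume (1), and let $\Lambda$ be the evaluator computed by Theorem 1.

Every collection now has a solution to the test of $\Pi$. Two distinct solutions would both solve a countable subcollection containing witnesses for each. So the solution is unique.

Form $\Pi^*$ from $\Pi$ by replacing $Kp(\vec t\,)$ with $k_p(\vec t\,)$ and $\neg Kp(\vec t\,)$ with $\mathit{not}\ k_p(\vec t\,)$, and likewise for $M$. The program $\Lambda\cup\Pi^*$ is finite and normal. It is locally stratified: place the non-input atoms of $\Pi$ above all the levels of $\Lambda$, in the order of their objective stratification.

Since $\Pi^*$ is total, Proposition 1 applies. The multi-view of $\Lambda$ over $C$ extends each $x\in C$ by atoms that spell the unique solution $v$. On these, $\Pi^*$ acts as $\Pi^v$. So the multi-view of $\Lambda\cup\Pi^*$ restricts to $\Pi[v,C]$, as required. ∎

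## 6 The Role of the Restrictions

We show that Theorem 2 fails under three natural modifications. Here the function symbols are $0$ and $s$, and inputs are subsets of $\omega$, given by a unary predicate $a$. First we observe that every test comes from a program.

**Lemma 7.** *For every test there is a finite objectively stratified program whose multi-views over any $C$ correspond bijectively to the solutions $v$ for $C$. In each belief set, a predicate $y$ has extension $v$.*

*Proof.* By (F2) and Lemma 4, a locally stratified normal program without subjective literals defines $\mathit{bad}$ as $\neg B(y,a)$ and $\mathit{hit}(n)$ as $A(n,y,a)$. Add

$$y(N)\leftarrow\neg My'(N),\qquad y'(N)\leftarrow\neg My(N),$$

$$r\leftarrow M\mathit{bad},\ \neg Mr,\qquad r\leftarrow\neg M\mathit{hit}(N),\ \neg Mr.$$

The first two rules choose one extension for $y$, common to all belief sets. The last two force $Mr$ to be false. They admit the choice exactly when $M\mathit{bad}$ is false and every $M\mathit{hit}(n)$ is true. ∎

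Our proof used the existence of a solution for the merged list. Uniqueness alone is not enough.

**Proposition 3.** *There is a finite objectively stratified program with at most one multi-view over each collection, such that no locally stratified program agrees with it over all the countable collections where it has one.*

*Proof.* Let $v$ solve $C$ when the following hold:

- $v\in C$;
- every other member of $C$ is a column of $v$;
- $v$ is not a column of one of its own columns.

This is a test. Two distinct solutions would be columns of each other, so there is at most one. Apply Lemma 7.

Put $C_w=\{w\}\cup\{(w)_k:k\in\omega\}$. Each equation $w=((w)_k)_j$ defines a nowhere dense set in the usual topology of $2^\omega$. Hence $w$ solves $C_w$ for comeager many $w$.

Now let $\Pi'$ be locally stratified. Using $(*)$, define a valuation $u$ by recursion on levels. Put $Mb\in u$ when the set of $x$ for which some answer set of $\Pi'^u\cup x$ contains $b$ is nonmeager. Put $Kb\in u$ when the set of $x$ for which some answer set omits $b$ is meager.

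These countably many sets are analytic, so they have the Baire property. For comeager many $w$, the set $C_w$ is dense and avoids any prescribed meager set. Thus, for comeager many $w$, it meets exactly the nonmeager sets among them. For these $w$, the multi-view of $\Pi'$ over $C_w$ has valuation $u$. Since $u$ does not depend on $w$, the predicate $y$ can have extension $w$ for at most one of them. ∎

Now modify this test by allowing one extra, specially marked solution for every collection. The resulting program always has one or two multi-views, and no locally stratified program finds the second whenever it exists. So Theorem 1 cannot promise to find them all.

Next, the bound on branching cannot be dropped, and uniqueness over a single bottom does not suffice.

**Proposition 4.** *There is a finite objectively stratified program $\Pi$ such that $\Pi\cup\{a(N)\ \mathit{or}\ a'(N)\leftarrow\}$ has exactly one world view, but no finite locally stratified program is equivalent to this union.*

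*Proof.* Enumerate the finite programs without inputs as $P_0,P_1,\dots$. Let $D$ be the set of $e$ such that $P_e$ is locally stratified and $Md(e)$ is false in its world view.

Local stratification is a $\Pi^1_1$ property: there are no constraints, and no dependency path passes infinitely often through *not*, $K$ or $M$. The statement that $v$ is the valuation of a world view of $P_e$ is an arithmetical combination of $\Sigma^1_1$ statements. By Proposition 2, we may quantify over $v$ either existentially or universally. So $D$ is $\Delta^1_2$.

It follows that $\{D\}$ is the projection of a $\Pi^1_1$ set. By the Kondô–Addison theorem, every $\Pi^1_1$ relation has a $\Pi^1_1$ uniformization (Moschovakis 2009). Hence $\{D\oplus w\}$ is $\Pi^1_1$ for some $w$. Write this set as $\{v:\forall x\in2^\omega\ B(v,x)\}$, with $B$ arithmetical.

Apply Lemma 7 with $A$ always true, and add Horn rules deriving $d(n)$ from $y(2n)$. The disjunctive fact supplies all inputs. By Proposition 1 there is exactly one world view, and $Md(e)$ holds in it exactly when $e\in D$. Each locally stratified $P_e$ disagrees with it on $Md(e)$. ∎

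Finally, the programs we construct have a recursive ordinal number of levels, and no single recursive ordinal is enough. This remains so when the stratified program may use disjunction.

**Proposition 5.** *For each recursive ordinal $\alpha$ there is a finite locally stratified normal program to which no finite locally stratified program with all levels below $\alpha$ is equivalent.*

*Proof.* Enumerate the finite programs with input predicate $a$ as $P_e$, and take $C=2^\omega$. For $\beta\le\alpha$, put

$$v_e^\beta=\mathrm{val}\Big(P_e\big[\liminf_{\gamma<\beta}v_e^\gamma,\ C\big]\Big),\qquad\text{where}\quad\liminf_{\gamma<\beta}v_e^\gamma=\bigcup_{\gamma<\beta}\ \bigcap_{\gamma\le\delta<\beta}v_e^\delta .$$

If $P_e$ is locally stratified, then $(*)$ and induction show that $v_e^\beta$ agrees with the valuation of its multi-view on all levels up to $\beta$.

Each bit of $\mathrm{val}(P_e[v,C])$ is a statement $\exists x\in C\ Q(e,n,v,x)$ or its negation. Here $Q$ is one fixed arithmetical relation, and $x$ codes both an input and an answer set. Stack copies of a circuit for $Q$ along a recursive well-order of type $\alpha+1$, joined by $E_3$-edges and by gates for the lim inf. On $C$, this gives a circuit computing $\{e:Md(e)\notin v_e^\alpha\}$.

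By Lemma 4, some finite locally stratified normal program defines $d$ to be this set over $C$. It disagrees on $Md(e)$ with every $P_e$ that is locally stratified with levels below $\alpha$. ∎

## 7 Conclusion

Stratification was introduced as a sufficient condition for a unique world view. We have shown that, for finite objectively stratified tops, it is also necessary up to a computable rewriting, provided that the strata may be transfinite and that uniqueness is required over every bottom. For finite countably branching tops with a finite, nonzero number of multi-views over each countable collection, splitting can always find a correct reduct.

These are results about expressive power. The rewriting is an algorithm, but evaluating the rewritten program is in general a transfinite process. We have treated only the 1994 semantics. We leave open which of the later semantics admit a completeness theorem of this kind.
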